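# Generalization Bounds For Meta-Learning With Reused Examples: Can Adaptation Amplify Memorization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta-learning, the examples used to adapt to a training task have already been used to learn the initialization. Given the initialization they are dependent, so the fast generalization bounds for Langevin dynamics do not apply. We ask whether adaptation can amplify what the meta learner has memorized. A base learner that is merely stable can do so drastically. For the Langevin inner loop of Meta-SGLD [1], we prove that the task-level error is at most the *sum* of a mutual information bound for the meta learner and a gradient incoherence bound for one inner loop. A refined form of this bound is asymptotically attained, constants included. When the support-query split is redrawn, we show that all examples count in the information term, and we determine the worst-case error up to absolute constants. The proofs rest on an inequality for Gaussian observations of sums of arbitrarily dependent variables.

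## 1 Introduction

Gradient-based meta-learning [2] uses its data twice. A meta learner turns $n$ tasks with $m$ examples each into an initialization $U$. A base learner then adapts $U$ to each task, using examples that $U$ has already seen.

Chen, Shui and Marchand [1] studied this process through mutual information. They introduced Meta-SGLD, in which both loops run stochastic gradient Langevin dynamics, and bounded the information released at each step by a *gradient incoherence*.

On a single task, step-by-step accounting can be very loose. Full-batch Langevin dynamics from a fixed initialization has error $O(1/m)$ rather than $O(1/\sqrt m)$ [3, 4]. These faster bounds rely on independence between examples, which conditioning on $U$ destroys. For instance, $U$ may store a short checksum of a task. The checksum says almost nothing about any one example, yet it may let the base learner turn a weak signal into the whole data set. This suggests the following question.

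> *If neither the meta learner nor the inner loop can overfit alone, can they overfit together?*

The question also bears on the support-query split. The alternate-training bound of [1] counts only the $m_{\rm va}$ query examples of each task. However, their algorithm redraws the split at every outer iteration, so every example can serve as a query. Whether all $m$ examples count depends on whether the inner loop can decode the query set from $U$ and the support set.

Our contributions are the following.

**An inequality for dependent data.** We bound the information in noisy, adaptively chosen sums of dependent variables (Theorem 5.1). No argument based only on stability can give its consequences (Proposition 5.2).

**Additive bounds.** Suppose that an arbitrary meta learner stores $r$ nats per task and that one inner loop has incoherence $\epsilon$. Then the task-level error is $O(\sqrt{r/m}+\epsilon)$, both for joint training and for alternate training with a redrawn split (Theorems 6.1 and 6.2). No convexity is needed.

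**Matching lower bounds.** The joint-training bound is asymptotically attained (Theorem 7.1). For alternate training, we find the worst-case error up to constants for all $n$, $m$ and $m_{\rm va}$ (Theorem 7.2).

## 2 Related Work

**Information-theoretic meta-learning.** Jose and Simeone [5] and Chen et al. [1] bound meta-generalization by the information used by the two learners. Hellström and Durisi [6] and Wen et al. [7] give refinements. We study how large the base learner's information can become after conditioning on $U$. Fallah et al. [8] obtain bounds decaying with $nm$ for MAML on recurring tasks, assuming strong convexity and disjoint support and query pools.

**Noisy iterative algorithms.** The step-by-step method of Pensia et al. [9] tolerates dependent data. The faster bounds of [3, 4, 10] isolate the effect of one example given all the others. With a learned initialization, that approach charges $\sum_j I(U;Z_j\mid Z_{-j})$, which for a checksum is $m$ times $I(U;Z_{1:m})$. We borrow from Negrea et al. [10] the idea of centering gradients by conditioning on part of the sample.

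**Composition in adaptive data analysis.** A $\rho$-zCDP algorithm reveals at most $\rho m$ nats about independent examples, but the general bound is $\rho m^2$ [11]. Algorithms that are KL-stable on average compose with each other [12]. Rogers et al. [13] showed that an approximately private algorithm, run after an algorithm with short output, can reconstruct the data. Proposition 5.2 adapts their construction. To our knowledge, it was not known that Gaussian observations of *sums* are immune to this failure.

**Cross-validation.** Averaging over splits is never worse than a single hold-out [14], but may gain only a constant factor [15]. Sharp variance constants appear in [16]. These works fix the learner in advance, whereas our meta learner may fit the split-averaged loss itself.

## 3 Preliminaries

**Basic notations.** Random variables take values in standard Borel spaces, and logarithms are natural. We write $D_{\rm KL}$ for the KL divergence and $I(X;Y\mid F)$ for conditional mutual information. A variable $X$ is $\sigma$-subgaussian if $\log\mathbb E e^{\lambda(X-\mathbb EX)}\le\lambda^2\sigma^2/2$ for all real $\lambda$.

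**Single-task learning.** For a loss $\ell$, let $R_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$, and let $R_S(w)$ be the average loss on a sample $S$. If $S\sim\mu^m$ and each $\ell(w,Z)$ is $\sigma$-subgaussian, Xu and Raginsky [17] show that
$$|\mathbb E[R_\mu(W)-R_S(W)]|\le\sqrt{2\sigma^2 I(W;S)/m}.$$

## 4 Problem Setup

Tasks $\mu_1,\dots,\mu_n$ are drawn independently from an environment $\tau$. Given the tasks, the samples $S_i\sim\mu_i^m$ are independent.

### Meta Learner & Base Learner

The meta learner is any randomized map from $S_{1:n}$ to $U$. Its information per task is
$$r=\tfrac1n I(U;S_{1:n}\mid\mu_{1:n})\le\tfrac1n I(U;S_{1:n}).$$

The base learner is the inner loop of Meta-SGLD. On an adaptation set $Z_1,\dots,Z_{m_{\rm tr}}$, it starts from $W^0=U$, iterates
$$W^k=W^{k-1}-\frac{\beta_k}{b_k}\sum_{j\in B_k}\nabla\ell(W^{k-1},Z_j)+\sqrt{2\beta_k/\gamma_k}\,\zeta_k,\qquad k=1,\dots,K,\tag{1}$$
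and returns $W=W^K$. Here $B_k$ is a uniform subset of $[m_{\rm tr}]$ of size $b_k$, and $\zeta_k$ is standard Gaussian. Both are drawn afresh, independently of everything else. Part of the parameter may be frozen, in which case (1) applies to the remaining coordinates.

### Joint Training & Alternate Training

In *joint training*, $W_i$ is adapted and evaluated on all of $S_i$, so $m_{\rm tr}=m$.

In *alternate training*, $S_i$ is split into $S_i^{\rm tr}$ and $S_i^{\rm va}$, of sizes $m_{\rm tr},m_{\rm va}\ge1$, and $W_i$ is adapted on $S_i^{\rm tr}$. The split is uniform and independent of $U$. This gives the split-averaged objective, which is the one minimized when splits are redrawn during training.

We study the *task-level errors*
$$\mathrm{gen}^{\rm joi}=\frac1n\sum_i\mathbb E[R_{\mu_i}(W_i)-R_{S_i}(W_i)],\qquad \mathrm{gen}^{\rm alt}=\frac1n\sum_i\mathbb E[R_{\mu_i}(W_i)-R_{S_i^{\rm va}}(W_i)].$$

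Passing to a new task with $m_{\rm tr}$ adaptation examples adds an environment-level error. For losses in $[0,1]$, this is at most $\sqrt{I(U;S_{1:n})/(2n)}$, by [17] applied to the pairs $(\mu_i,S_i)$. Unlike [1], we keep this term separate. It need not decrease with $m$, since every task could be a point mass. Our proofs use no result of [1].

### Gradient Incoherence

Let $Z_i^{\rm tr}$ and $Z_i^{\rm va}$ be uniformly chosen adaptation and query examples of task $i$. Define
$$\epsilon^2=\frac1n\sum_{i=1}^n\sum_{k=1}^K\frac{\beta_k\gamma_k}{2m_{\rm tr}b_k}\,\mathbb E\big\|\nabla\ell(W_i^{k-1},Z_i^{\rm tr})-g_i(W_i^{k-1})\big\|^2.$$
In joint training, $g_i(w)=\mathbb E_{Z\sim\mu_i}\nabla\ell(w,Z)$. In alternate training, $g_i(w)=\nabla\ell(w,Z_i^{\rm va})$, so only training data enter.

If $\|\nabla\ell(w,z)-\nabla\ell(w,z')\|\le\Delta$ for all $w,z,z'$, then $\epsilon$ is at most the *uniform incoherence*
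$$\bar\epsilon=\Delta\Big(\sum_k\frac{\beta_k\gamma_k}{2m_{\rm tr}b_k}\Big)^{1/2}.$$
With full batches and a fixed schedule, $\bar\epsilon=O(1/m_{\rm tr})$.

## 5 Information-Theoretic Bounds for Dependent Data

### 5.1 Mutual Information Bound for Noisy Sums

Let $Z=(Z_1,\dots,Z_m)$ and side information $F$ have any joint law. Consider observations $Y=(Y_1,\dots,Y_K)$ of the form
$$Y_k=\sum_{j=1}^m q_{k,j}+\zeta_k,\qquad q_{k,j}=q_{k,j}(F,Y_{<k},Z_j)\in\mathbb R^d,$$
where $\zeta_k$ is standard Gaussian and independent of $(F,Z,Y_{<k})$. Assume that
$$V=\tfrac12\sum_{k,j}\mathbb E\|q_{k,j}\|^2<\infty.$$

**Theorem 5.1.** *We have*
$$I(Y;Z\mid F)^2\le V\sum_{j=1}^m I(Y;Z_j\mid F).\tag{2}$$
*Moreover, let $\pi_1,\dots,\pi_m$ be distributions that may depend on $F$, and put*
$$C=\mathbb E D_{\rm KL}(P_{Z|F}\|\pi_1\times\dots\times\pi_m),\qquad J=\sum_j\mathbb E D_{\rm KL}(P_{Z_j|F,Y}\|\pi_j).$$
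*If $C<\infty$, then*
$$I(Y;Z\mid F)\le V+\sqrt{VC},\qquad \sqrt J\le\frac{\sqrt V+\sqrt{V+4C}}2\le\sqrt V+\sqrt C.\tag{3}$$

The proof is in Appendix B.1.

**Discussions.** When the $\pi_j$ are the conditional marginals, $C$ is the total correlation of the examples given $F$. For independent examples, (3) recovers the familiar bound $V$. For dependent examples, bounding each step separately gives only $mV$. Theorem 5.1 shows that dependence costs at most $\sqrt{VC}$, whatever its form and however many steps are taken.

### 5.2 Stability Is Not Enough

A single full-batch step of (1) releases a statistic that moves by at most $\bar\epsilon$ noise standard deviations when one example is replaced. This property alone does not prevent amplification.

**Proposition 5.2.** *Let $n=1$ and $\bar\epsilon>0$, and set $m_{\rm va}=0$ for joint training. There are a $\{0,1\}$-valued loss, a meta learner and a base learner such that:*

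- *the base learner post-processes $f(U,S^{\rm tr})+\zeta$, where $\zeta$ is standard Gaussian and replacing one example moves $f$ by at most $\bar\epsilon$;*
- *$r\le(2m_{\rm va}+\lceil18\sqrt m/\bar\epsilon\rceil)\log(8m)$;*
- *the task-level error is at least $1/2$.*

See Appendix B.2. With $\bar\epsilon=m^{-1/4}$ and $m_{\rm va}\le\sqrt m$, both $r/m$ and $\bar\epsilon$ tend to zero, while the error does not. The next section must therefore use the fact that a batch gradient is a sum.

## 6 Generalization Bounds for Noisy Iterative Algorithms

### 6.1 Bound for Joint Training

**Theorem 6.1.** *Suppose that $\ell(w,Z)$ is $\sigma$-subgaussian under every task, for every $w$. For any meta learner and the base learner (1),*
$$|\mathrm{gen}^{\rm joi}|\le\frac\sigma2\Big(\epsilon+\sqrt{\epsilon^2+\frac{8r}m}\Big)\le\sqrt{\frac{2\sigma^2I(U;S_{1:n}\mid\mu_{1:n})}{nm}}+\sigma\epsilon.\tag{4}$$

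See Appendix B.3.

**Discussions.** On the right of (4), the first term is the bound one would have without adaptation. The second is the bound one would have with an initialization independent of the data. Hence, if both terms are small, the two learners cannot overfit together.

The proof also gives a tail bound. For one task and a fixed initialization, with probability at least $1-\delta$,
$$\mathbb E[R_\mu(W)-R_S(W)\mid S]\le\sigma\bar\epsilon+\sigma\sqrt{2\log(1/\delta)/m}.\tag{5}$$
The deviation term is the same as for a fixed hypothesis.

**Relation with previous work.** Take full batches and a bounded loss. Step-by-step accounting [1, 9] gives $O(\sqrt{r/m}+\sqrt m\,\bar\epsilon)$. Tail bounds from approximate privacy or uniform stability [18, 19] multiply $\bar\epsilon$ by at least $\sqrt{\log(1/\delta)}$. After a change of measure, this leaves a term $\bar\epsilon\sqrt r$. For $\bar\epsilon=m^{-1/4}$ and $r=m^{3/4}$, both routes are vacuous, whereas (4) is $O(m^{-1/8})$.

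### 6.2 Bound for Alternate Training

**Theorem 6.2.** *Suppose that $\ell\in[0,1]$. For any meta learner, the base learner (1) and any $1\le m_{\rm va}<m$,*
$$|\mathrm{gen}^{\rm alt}|\le\sqrt{\frac{I(U;S_{1:n}\mid\mu_{1:n})}{2n(m-1)}}+\epsilon.$$

See Appendix B.4. The denominator does not depend on $m_{\rm va}$, even when each episode has a single query example.

Now let the meta learner be the outer loop of Meta-SGLD:
$$U^t=U^{t-1}-\frac{\eta_t}{|I_t|}\sum_{i\in I_t}G_{t,i}+\sqrt{2\eta_t/\gamma'_t}\,\xi_t,\qquad G_{t,i}=G(U^{t-1},S_i,\omega_{t,i}).$$
Here $G$ is the meta-gradient, $\xi_t$ is fresh standard Gaussian noise, and $\omega_{t,i}$ collects the split and the inner randomness. The task batches $I_t$ have fixed sizes. They, the $\omega_{t,i}$ and $U^0$ are independent of the tasks and data. Let $\bar G_{t,i}$ be the mean of $G(U^{t-1},S,\omega_{t,i})$ over a fresh $S\sim\mu_i^m$.

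**Corollary 6.3.** *For $U=U^T$ and $\ell\in[0,1]$,*
$$|\mathrm{gen}^{\rm alt}|\le\sqrt{\frac{\epsilon_U}{2n(m-1)}}+\epsilon,\qquad \epsilon_U=\sum_{t=1}^T\frac{\eta_t\gamma'_t}{4|I_t|^2}\,\mathbb E\sum_{i\in I_t}\|G_{t,i}-\bar G_{t,i}\|^2.$$

**Discussions.** The bound of [1] has denominator $nm_{\rm va}$ and accumulates inner incoherence over all $T$ outer iterations. Here the denominator is $n(m-1)$, and only the inner loop started from the final $U$ appears.

## 7 Tightness of the Bounds

### 7.1 Joint Training

**Theorem 7.1.** *Let $n=1$, and let $\lambda$ be a positive integer dividing $m$. There is a sequence of classification problems, each with one full-batch inner step, along which*
$$\sigma\epsilon\to\frac1\lambda,\qquad\frac{2\sigma^2r}m\to1-\frac1\lambda,\qquad\mathrm{gen}^{\rm joi}\to1.$$
*The first bound in (4) also tends to $1$.*

See Appendix B.5. One might hope that the two informations simply add, giving $\sigma\sqrt{\epsilon^2+2r/m}$. For $\lambda=2$, this expression tends to $\sqrt3/2$, so it is not a valid bound. The two learners can cooperate, and at these ratios (4) measures their cooperation exactly.

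### 7.2 Alternate Training

Fix $n$, $m$ and $m_{\rm va}$. Let $\Gamma(r,\bar\epsilon)$ be the supremum of $|\mathrm{gen}^{\rm alt}|$ over environments, losses in $[0,1]$, meta learners with information per task at most $r$, and inner loops (1) with uniform incoherence at most $\bar\epsilon$.

**Theorem 7.2.** *For $0<r\le m$ and $0<\bar\epsilon\le1$, we have $\Psi/63\le\Gamma(r,\bar\epsilon)\le4\Psi$, where*
$$\Psi=\min\Big\{\sqrt{\frac r{m_{\rm va}}},\ \sqrt{\frac rm}+\bar\epsilon\sqrt{\min(r,1)}\Big\}.$$
*The lower bound uses binary classification and one inner step.*

See Appendix B.6. For $r\ge1$, there are three regimes.

- If $\bar\epsilon\le\sqrt{r/m}$, all $m$ examples count.
- If $\bar\epsilon\ge\sqrt{r/m_{\rm va}}$, redrawing the split improves the worst case by only a constant factor.
- In between, the error has order $\bar\epsilon$. In this range the query loss can be as optimistic as Theorem 6.1 allows the training loss to be, up to a constant.

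## 8 Conclusion

A Langevin inner loop can amplify memorization only to a limited extent: its error bound adds to that of the meta learner. This fails for general stable base learners.

Three limitations remain. The exact constant is established only at the ratios in Theorem 7.1. For minibatches, we condition on the batches and obtain no amplification from subsampling. Finally, the gradient must be a sum over examples, which excludes batch normalization across the adaptation set.

## References

[1] Q. Chen, C. Shui, M. Marchand. Generalization bounds for meta-learning: An information-theoretic analysis. NeurIPS, 2021.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. COLT, 2018.

[4] J. Li, X. Luo, M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. ICLR, 2020.

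[5] S. T. Jose, O. Simeone. Information-theoretic generalization bounds for meta-learning and applications. arXiv:2005.04372.

[6] F. Hellström, G. Durisi. Evaluated CMI bounds for meta learning: Tightness and expressiveness. NeurIPS, 2022.

[7] W. Wen, T. Gong, Y. Dong, Z. Gao, Y.-J. Liu. A unified information-theoretic framework for meta-learning generalization. arXiv:2501.15559.

[8] A. Fallah, A. Mokhtari, A. Ozdaglar. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. NeurIPS, 2021.

[9] A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

[10] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS, 2019.

[11] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

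[12] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.

[13] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.

[14] A. Blum, A. Kalai, J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. COLT, 1999.

[15] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

[16] The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595.

[17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[18] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[19] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

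[20] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[22] D. Berend, A. Kontorovich. On the concentration of the missing mass. Electron. Commun. Probab., 2013.

[23] Y. Minsky, A. Trachtenberg, R. Zippel. Set reconciliation with nearly optimal communication complexity. IEEE Trans. Inf. Theory, 2003.

## A Technical Lemmas

**Lemma A.1 (Donsker–Varadhan; [20, Chapter 4]).** *For bounded $f$,*
$$\log\mathbb E_\pi e^f=\sup_\nu\{\mathbb E_\nu f-D_{\rm KL}(\nu\|\pi)\}.$$
*For any $f$ that is $\sigma$-subgaussian under $\pi$, $|\mathbb E_\nu f-\mathbb E_\pi f|\le\sqrt{2\sigma^2D_{\rm KL}(\nu\|\pi)}$.*

**Lemma A.2 (I-MMSE; [21]).** *Let $X$ be a square-integrable random vector, and let $Y^s=\sqrt sX+\zeta$ with $\zeta$ an independent standard Gaussian. Then*
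$$I(X;Y^1)=\frac12\int_0^1\mathbb E\|X-\mathbb E[X\mid Y^s]\|^2\,ds.$$

**Lemma A.3 (Kearns–Saul inequality; see [22]).** *For $0<p<1/2$, a Bernoulli$(p)$ variable is subgaussian with $\sigma^2=(1-2p)/(2\log\frac{1-p}p)$.*

**Lemma A.4.** *Let $Z_{1:m}$ be exchangeable given $F_0$, let $\mu$ be determined by $F_0$, and suppose that $\mathbb ED_{\rm KL}(P_{Z|F_0}\|\mu^m)\le r$. For $1\le t<m$,*
$$\mathbb ED_{\rm KL}(P_{Z_{1:t}|F_0,Z_m}\|\mu^t)\le\frac{tr}{m-1},\qquad\mathbb ED_{\rm KL}(P_{Z_m|F_0,Z_{1:t}}\|\mu)\le\frac r{m-t}.$$

*Proof.* Put $a_j=\mathbb ED_{\rm KL}(P_{Z_j|F_0,Z_{<j}}\|\mu)\ge0$. The chain rule gives $\sum_ja_j\le r$. By convexity, extra conditioning increases the expected divergence. Exchangeability therefore gives $a_1\le\dots\le a_m$. The two quantities in the lemma equal $a_2+\dots+a_{t+1}$ and $a_{t+1}$, and the bounds follow. ∎

## B Proof

### B.1 Proof of Theorem 5.1

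Fix $k$. Write $H=(F,Y_{<k})$, $X=\sum_jq_{k,j}$ and $Y^s=\sqrt sX+\zeta_k$. Define
$$D_k^s=X-\mathbb E[X\mid H,Y^s],\qquad D_{k,j}^s=\mathbb E[D_k^s\mid H,Z_j,Y^s].$$
Given $H$, the vector $X$ is a function of $Z$, and $Y_k$ depends on $Z$ only through $X$. Apply Lemma A.2 conditionally on $H$, and then conditionally on $(H,Z_j)$:
$$I(Y_k;Z\mid H)=\frac12\int_0^1\mathbb E\|D_k^s\|^2ds,\qquad I(Y_k;Z\mid H,Z_j)=\frac12\int_0^1\mathbb E\|D_k^s-D_{k,j}^s\|^2ds.$$
Both are finite because $V<\infty$. Subtracting, the chain rule and Pythagoras' identity give
$$I(Y_k;Z_j\mid H)=\frac12\int_0^1\mathbb E\|D_{k,j}^s\|^2ds.\tag{6}$$

The residual $D_k^s$ is orthogonal to functions of $(H,Y^s)$, and $q_{k,j}$ is a function of $(H,Z_j)$. Hence
$$\mathbb E\|D_k^s\|^2=\mathbb E\langle D_k^s,X\rangle=\sum_j\mathbb E\langle D_k^s,q_{k,j}\rangle=\sum_j\mathbb E\langle D_{k,j}^s,q_{k,j}\rangle.$$
This is the only step that uses the sum structure. Integrate over $s$, sum over $k$, and apply Cauchy–Schwarz:
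$$I(Y;Z\mid F)=\frac12\sum_{k,j}\int_0^1\mathbb E\langle D_{k,j}^s,q_{k,j}\rangle ds\le\sqrt V\Big(\frac12\sum_{k,j}\int_0^1\mathbb E\|D_{k,j}^s\|^2ds\Big)^{1/2}.$$
By (6) and the chain rule, the expression in parentheses is $\sum_jI(Y;Z_j\mid F)$. This proves (2).

Write $I=I(Y;Z\mid F)$. The $j$th term of $J$ equals $I(Y;Z_j\mid F)+\mathbb ED_{\rm KL}(P_{Z_j|F}\|\pi_j)$, so (2) gives $I^2\le VJ$. The divergence from a product measure is at least the sum of the marginal divergences. Thus
$$J\le\mathbb ED_{\rm KL}(P_{Z|F,Y}\|\pi_1\times\dots\times\pi_m)=I+C<\infty.$$
It follows that $I^2\le V(I+C)$ and $J\le\sqrt{VJ}+C$. Solving these quadratic inequalities gives (3). ∎

### B.2 Proof of Proposition 5.2

We combine the decoding idea of [13] with a checksum of the kind used in set reconciliation [23].

Choose a prime $N\in(4m,8m)$, and let the only task be uniform on $\mathbb F_N$. Hypotheses are multisets $w$ of size $m$, with $\ell(w,z)=\mathbf 1\{z\notin w\}$. Every hypothesis has risk at least $3/4$.

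Let $L=2m_{\rm va}+\lceil18\sqrt m/\bar\epsilon\rceil$ and $U=(\sum_jZ_j^a)_{a=1}^L$. Then $r\le L\log N$. Let $\mathcal C$ consist of the multisets of size $m$ with power sums $U$. It contains $S$, and $|\mathcal C|\le\binom{N+m-1}m\le2^{9m}$.

If $c,c'\in\mathcal C$ share at least $m-L$ elements, they are equal. Indeed, after the common elements are removed, two multisets of some size $d\le\min(L,m)$ remain, with the same first $d$ power sums. Since $N>d$, Newton's identities force them to coincide.

For an adaptation multiset $s$, define
$$f_c(s)=\frac{\bar\epsilon}{\sqrt2}\big(|s\cap c|-m+L/2\big)_+,\qquad c\in\mathcal C.$$
At most one coordinate is positive. Two positive coordinates would give $|c\cap c'|\ge|s\cap c|+|s\cap c'|-|s|>m-L$. Replacing one example therefore changes at most two coordinates, each by at most $\bar\epsilon/\sqrt2$.

The base learner returns the $c$ that maximizes $f_c(S^{\rm tr})+\zeta_c$. We have $f_S(S^{\rm tr})\ge9\sqrt{m/2}$, and all other coordinates vanish. By a union bound, the output differs from $S$ with probability at most $2^{9m}e^{-81m/8}<1/4$. When the output is $S$, the empirical loss is zero. The error is thus at least $1/2$. ∎

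### B.3 Proof of Theorem 6.1

Draw $\iota$ uniformly from $[n]$. Put $F_0=(\iota,\mu_{1:n},U)$, $\mu=\mu_\iota$ and $Z=S_\iota$. The samples are independent given the tasks, so
$$\mathbb ED_{\rm KL}(P_{Z|F_0}\|\mu^m)=\frac1n\sum_iI(U;S_i\mid\mu_{1:n})\le r.\tag{7}$$
This proof and the next use only (7) and the fact that $F_0$ determines $\mu$ and $U$.

Let $F=(F_0,B_{1:K})$ and $g=g_\iota$. Set
$$q_{k,j}=-\mathbf 1\{j\in B_k\}\frac{\sqrt{\beta_k\gamma_k/2}}{b_k}\big(\nabla\ell(W^{k-1},Z_j)-g(W^{k-1})\big),\qquad Y_k=\sum_jq_{k,j}+\zeta_k.\tag{8}$$
Then (1) becomes
$$W^k=W^{k-1}-\beta_kg(W^{k-1})+\sqrt{2\beta_k/\gamma_k}\,Y_k.$$
Hence $W^k$ is a function of $(F,Y_{\le k})$, and Theorem 5.1 applies with $\pi_j=\mu$. Since $B_k$ is independent of $(F_0,Z,W^{k-1})$, we have $V=m\epsilon^2/2$. By (7), $C\le r$.

Apply Lemma A.1 to $\ell(W,\cdot)$ conditionally on $(F,Y)$, and then use Jensen's inequality:
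$$|\mathrm{gen}^{\rm joi}|\le\frac1m\sum_j\mathbb E\sqrt{2\sigma^2D_{\rm KL}(P_{Z_j|F,Y}\|\mu)}\le\sqrt{\frac{2\sigma^2J}m}.\tag{9}$$
Substituting (3) gives (4).

For (5), suppose that the event $E$ on which it fails has probability greater than $\delta$. Take $F_0$ constant and $Z\sim\mu^m(\cdot\mid E)$. Then (7) holds with $r=\log(1/\delta)$, and $\epsilon\le\bar\epsilon$. The bound just proved contradicts the definition of $E$. ∎

### B.4 Proof of Theorem 6.2 and Corollary 6.3

Write $t=m_{\rm tr}$. Take $F_0$ as above, and put $Z$ in uniformly random order. It is now exchangeable given $F_0$, and (7) still holds by data processing. Adapt $W$ on $Z_{1:t}$ and use $Z_m$ as the query example. Then
$$\mathrm{gen}^{\rm alt}=\mathbb E[R_\mu(W)-\ell(W,Z_1)]+\mathbb E[\ell(W,Z_1)-\ell(W,Z_m)].\tag{10}$$

**First term.** Let $F=(F_0,B_{1:K},Z_m)$. This determines $g=\nabla\ell(\cdot,Z_m)$, so Theorem 5.1 applies to $Z_{1:t}$ with the summands (8). Now $V=t\epsilon^2/2$, and Lemma A.4 gives $C\le tr/(m-1)$. The $t$ support positions are symmetric. The argument of (9), with $\sigma=1/2$, bounds the first term in absolute value by
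$$\sqrt{\frac J{2t}}\le\sqrt{\frac r{2(m-1)}}+\frac\epsilon2.$$

**Second term.** Let $W'$ be adapted on $(Z_m,Z_2,\dots,Z_t)$. Exchangeability gives $\mathbb E\ell(W,Z_1)=\mathbb E\ell(W',Z_m)$.

Given $(F_0,B_{1:K},Z)$, the two runs have Gaussian transitions with equal covariances. At a common state, their means differ by $\|q_{k,1}\|$ standard deviations. By the chain rule, the expected KL divergence of the first path law from the second is
$$\frac12\sum_k\mathbb E\|q_{k,1}\|^2=\frac Vt=\frac{\epsilon^2}2.$$
Pinsker's and Jensen's inequalities bound the second term of (10) in absolute value by $\epsilon/2$. This proves Theorem 6.2.

**The corollary.** Apply Theorem 5.1 to the variables $S_1,\dots,S_n$, with $F=(\mu_{1:n},U^0,I_{1:T},\omega)$ and $\pi_i=\mu_i^m$. At outer iteration $t$, use the summands
$$-\mathbf 1\{i\in I_t\}\sqrt{\eta_t\gamma'_t/2}\,(G_{t,i}-\bar G_{t,i})/|I_t|.$$
As before, $U$ is a function of $(F,Y)$. Here $C=0$ and $V=\epsilon_U$. The other components of $F$ are independent of the tasks and data, so $nr\le I(Y;S_{1:n}\mid F)\le\epsilon_U$. ∎

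### B.5 Proof of Theorem 7.1

The construction uses classical orthogonal signalling. Let $N\to\infty$ and $M=\lceil\log N\rceil$. The only task is uniform on pairs $(x,y)\in[M]\times\mathbb Z_N$.

**Loss.** The frozen parameters are maps $c:[M]\to[m/\lambda]$ and $h:[M]\to\mathbb Z_N$. The adapted parameters are $\theta_1,\dots,\theta_{m/\lambda}\in\mathbb R^N$, initialized at zero. Let
$$\ell(w,(x,y))=1-\mathrm{softmax}(\theta_{c(x)})_{y-h(x)}.$$
This is the error probability of a randomized classifier, whose success indicator is Bernoulli$(1/N)$. Thus $R_\mu(w)=1-1/N$. By Jensen's inequality and Lemma A.3, we may take $\sigma^2=1/(2\log(N-1))$.

**Meta learner.** If the inputs are distinct, cut the sample into consecutive groups of size $\lambda$. Let $c(x_j)$ be the group of example $j$, and let $h(x_j)$ be $y_j$ minus the first label in that group. Use fixed default values on unseen inputs, and everywhere if two inputs coincide.

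The output is determined by the inputs and $m-m/\lambda$ label differences. Hence $r\le m\log M+(m-m/\lambda)\log N$, and
$$\limsup 2\sigma^2r/m\le1-1/\lambda.$$

**Inner step.** Put $a=\sqrt{2\log N}+(\log N)^{1/4}$, $\beta=amN^2/\lambda$ and $\gamma=2\beta/N^2$. At zero, the gradient of an example is $-N^{-1}(e_{y-h(x)}-\mathbf 1/N)$ in block $c(x)$. Its mean under $\mu$ is zero. Therefore
$$\epsilon^2=\frac{\beta\gamma}{2m^2}\cdot\frac{1-1/N}{N^2}=\frac{a^2}{\lambda^2}\Big(1-\frac1N\Big),\qquad\sigma\epsilon\to\frac1\lambda.$$

With probability tending to one, the inputs are distinct. A group with first label $y$ then has logits $N\big(a(e_y-\mathbf 1/N)+\zeta\big)$. The maximum of $N$ standard Gaussians is at most $\sqrt{2\log N}$ with probability tending to one. Hence, with probability tending to one, coordinate $y$ exceeds all others by at least $N$ in every group. On this event, the training loss is at most $Ne^{-N}$. Thus $\mathrm{gen}^{\rm joi}\to1$.

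The first bound in (4) has limit superior at most
$$\tfrac12\Big(\lambda^{-1}+\sqrt{\lambda^{-2}+4-4\lambda^{-1}}\Big)=1.$$
Since it is a valid upper bound, it tends to $1$. This forces $2\sigma^2r/m\to1-1/\lambda$. ∎

### B.6 Proof of Theorem 7.2

**Upper bound.** Use the notation of B.4. Given $(F_0,Z_{1:t})$, the output $W$ is independent of $Z_m$. Lemmas A.1 and A.4 give the hold-out bound $\sqrt{r/(2m_{\rm va})}$. Since $2(m-1)\ge m$, Theorem 6.2 gives $\sqrt{r/m}+\bar\epsilon$. It remains to improve the latter when $r\le1$.

Fix an initialization and a task $\mu$. For $s\in\mathcal Z^m$, let $A(s)$ be the true risk minus the query loss, averaged over the split and the inner loop. Then $\mathbb E_{\mu^m}A=0$. The proof in B.4, with $F_0$ constant, shows that every law $\nu$ satisfies
$$|\mathbb E_\nu A|\le\sqrt{D_{\rm KL}(\nu\|\mu^m)/m}+\bar\epsilon.$$
Thus $X=A/(m^{-1/2}+\bar\epsilon)$ satisfies $|\mathbb E_\nu X|\le1+D_{\rm KL}(\nu\|\mu^m)$. Lemma A.1 yields $\mathbb E_{\mu^m}e^{\pm X}\le e$. For $|\lambda|\le1$, comparing power series gives
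$$\mathbb E_{\mu^m}e^{\lambda X}\le1+\lambda^2\,\mathbb E_{\mu^m}[e^{|X|}-1-|X|]\le1+\lambda^2\,\mathbb E_{\mu^m}[e^X+e^{-X}-2]\le e^{4\lambda^2}.$$
Apply Lemma A.1 to $\nu=P_{Z|F_0}$, average using (7), and take $\lambda=\pm\sqrt r/2$. This gives $|\mathrm{gen}^{\rm alt}|\le4\sqrt r\,(m^{-1/2}+\bar\epsilon)$. Hence $\Gamma\le4\Psi$.

**Lower bound for one task.** The example is a smooth version of the parity-type rules known to be bad for cross-validation. Let $D=\lceil r\rceil\le m$ and $\rho=\sqrt{r/D}$. Draw $(x,y)$ uniformly from $[D]\times\{\pm1\}$, and set
$$\ell(w,(x,y))=\tfrac12(1-y\sin w_x),\qquad w\in\mathbb R^D.$$
Every hypothesis has risk $1/2$, and we may take $\Delta=1$.

Let $A_x$ and $T_x$ be the sums of the labels at input $x$ over the whole sample and over the support set. The meta learner returns $U_x=\theta_x\pi/4$, where the signs $\theta_x$ are independent given $S$ and
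$$\mathbb E[\theta_x\mid S]=\rho\sin(\alpha A_x).$$
The parameter $\alpha$ is chosen below. Comparing with fair signs and using $D_{\rm KL}\le\chi^2$ gives $I(U;S)\le D\rho^2=r$.

Take one full-batch step with $\beta=\sqrt8\,m_{\rm tr}\omega$ and $\gamma=2\beta$, for some $\omega>0$. Its uniform incoherence is $\sqrt8\,\omega$, and $W_x=U_x+\omega T_x+\zeta_x$. Therefore
$$\mathbb E_\zeta\sin W_x=(2e)^{-1/2}\big(\sin\omega T_x+\theta_x\cos\omega T_x\big).$$

Condition on the input $x$ of the query example. Its label is a fair sign. The contributions of the other examples to $A_x$ are independent and symmetric, each with characteristic function
$$\phi(\alpha)=1-\frac{1-\cos\alpha}D\ge1-\frac{\alpha^2}{2D}.$$
Averaging over the query label, and then over the other query examples, gives
$$\mathrm{gen}^{\rm alt}=\frac\rho{\sqrt{8e}}\,\sin\alpha\;\phi(\alpha)^{m_{\rm va}-1}\,\mathbb E[\cos(\omega T_x)\cos(\alpha T_x)].\tag{11}$$
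We make two choices of parameters, using $\sin\alpha\ge0.84\,\alpha$ on $[0,1]$.

1. Take $\alpha=\sqrt{D/m}$ and let $\omega\to0$. The last two factors of (11) tend to $\phi(\alpha)^{m-1}\ge1/2$. Thus $\Gamma\ge\rho\alpha/12=\frac1{12}\sqrt{r/m}$.

2. Take $\alpha=\omega=\frac13\min\{\bar\epsilon,\sqrt{D/m_{\rm va}}\}$. Then $\phi(\alpha)^{m_{\rm va}-1}\ge17/18$ and $\mathbb E\cos^2(\omega T_x)=\frac12(1+\phi(2\omega)^{m_{\rm tr}})\ge\frac12$. Since $\rho^2\ge\min(r,1)/2$,
$$\Gamma\ge\frac{\rho\omega}{12}\ge\frac1{51}\min\Big\{\bar\epsilon\sqrt{\min(r,1)},\ \sqrt{r/m_{\rm va}}\Big\}.$$

The quantity $\Psi$ is at most $\sqrt{r/m}$ plus the last minimum. Hence $\Psi\le63\,\Gamma$.

**Lower bound for $n$ tasks.** Use $M$ disjoint copies of the inputs and parameters, and let each task use one uniformly chosen copy. The meta learner treats each observed copy as above, using the first task that falls in it, and assigns fair signs to the other copies. Comparison with fair signs gives $I(U;S_{1:n})\le nr$, and $\Delta$ is unchanged. As $M\to\infty$, the tasks use distinct copies with probability tending to one. The loss is bounded, so the error converges to (11). ∎
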